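\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{ex}{Example}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\M}{\mathcal M}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\e}{\varepsilon}
\newcommand{\ueq}{u^{\rm eq}}

\title{\LARGE\bf A necessary and sufficient condition for the strong convergence of sliding mode approximations of parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear parabolic systems in variational form with finitely many inputs, which enter linearly and may act on the boundary. Faedo-Galerkin motions approaching a sliding surface are known to have weak limits if the controls obey a growth condition. For transversal surfaces and continuous coercive operators of class $(S)_+$ with at most linear growth, we replace it by a condition which is necessary and sufficient for strong convergence along subsequences: a certain weak norm of the derivative of the sliding variable must tend to zero. For strongly monotone Lipschitz operators and affine surfaces, this norm is equivalent to the distance from the exact sliding motion of the same Galerkin system. For the Neumann control of a quasilinear heat equation, the largest such distance has exact order $\min\{\delta^{1/4}R^{3/4},\delta h^{-3/2}\}$. Here $\delta\le1$ is the width of the boundary layer, $R$ is any sufficiently large bound on the $L^2$ norm of the control, and $h$ is the size of a fine quasi-uniform mesh.
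\end{abstract}

\section{Introduction}\label{sec1}

A sliding mode controller is designed for an ideal motion, which lies exactly on a prescribed surface. What it produces in practice is a real motion, which stays in a thin layer around the surface and whose control may be large and rapidly oscillating. For ordinary differential equations the method is justified by theorems showing that real motions approach the ideal one as the layer shrinks \cite{Utk,Zol05}.

For infinite-dimensional systems with bounded input operators, this question and the meaning of the equivalent control are studied in \cite{Orl,Lev02}. Distributed sliding mode control of nonlinear parabolic systems is treated in \cite{Zol89,BCGMR}. With boundary inputs, recent work has analysed particular feedback laws for linear systems. In \cite{BMP} the surface is defined by an eigenfunction of the adjoint generator, and in \cite{LL} by an $H^1$ weight, with an assumed bound on the drift of the sliding variable.

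The closest results to ours are due to Levaggi. Following Zolezzi \cite{Zol89}, she proved in \cite[Theorem 3.1]{Lev05} that Faedo-Galerkin motions $y_k$ have a subsequence converging weakly to a solution, provided their controls satisfy
\begin{equation}\label{old}
\int_0^t|u_k|^2\le M\int_0^t|y_k|_H^2+N,\qquad t\le T.
\end{equation}
In \cite{Lev13} she treated monotone operators and more general growth assumptions on the feedbacks. These are sufficient conditions. In particular, (\ref{old}) forces $\{u_k\}$ to be bounded in $L^2$. We know of no earlier necessary condition, and of no sharp error estimate, for real motions under boundary control.

In this paper we find the exact condition. Section \ref{sec2} describes the setting. Section \ref{sec3} contains the main results. Theorem \ref{main} replaces (\ref{old}) by a weaker condition, which admits unbounded sequences of controls. For continuous operators of class $(S)_+$ it gives strong convergence and is also necessary for it. If the surface is transversal to the inputs, the condition involves only the sliding variable (Theorem \ref{slide}). Operators of superlinear growth are allowed in these two theorems, given a bound on the states in the pivot space. For at most linear growth, Corollary \ref{growth} determines exactly how fast the controls may grow as the layer shrinks. For strongly monotone Lipschitz operators and affine surfaces, Theorem \ref{two} gives matching upper and lower error bounds. In Section \ref{sec4} we compute these bounds for the Neumann control of a quasilinear heat equation.

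Several tools are borrowed. Subtracting from the state a correction driven by the sliding variable goes back to the finite-dimensional regularisation argument \cite{Utk}. The splitting of the input used in (\ref{defN}) is familiar from parabolic capacity \cite{DPP}, and (\ref{defK}) is Peetre's $K$-functional \cite{BL}. Pseudomonotone operators are handled by the pointwise argument of Hirano \cite{Hir}; see also \cite{KR}.

\section{Abstract setting and problem statement}\label{sec2}

We are given a parabolic control system and a surface $S$ in its state space. We ask which motions close to $S$, of the system or of its Galerkin approximations, are close to a motion on $S$. The following is our model problem.

\begin{ex}\label{ex1}
Let $\Omega\subset\R^n$ be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$, and let $g\in L^2(\Gamma)$. Consider
\begin{equation}\label{heat}
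\begin{array}{ll}
\partial_tQ={\rm div}\,a(t,x,\nabla Q)+f(t,x,Q)&\mbox{in }(0,T)\times\Omega,\\
a(t,x,\nabla Q)\cdot\nu=u(t)g&\mbox{on }(0,T)\times\Gamma.
\end{array}
\end{equation}
The functions $a$ and $f$ are measurable, uniformly Lipschitz in the last variable, and square integrable when that variable is zero. Moreover $a$ is uniformly strongly monotone in the last variable. The sliding surface is $\int_\Omega Q\gamma\,dx=0$, where
\begin{equation}\label{gam}
\gamma\in H^1(\Omega),\qquad\int_\Gamma g\gamma\,d\Gamma\ne0.
\end{equation}
The equation studied in \cite{Lev05} is the case $a=\nabla Q$ with $f$ linear in $Q$.
\end{ex}

\subsection{Variational formulation}

Let $V$ be a real separable reflexive Banach space, continuously and densely embedded in a Hilbert space $H$, so that $V\subset H\subset V'$. The embedding need not be compact. The three norms are $\|\cdot\|$, $|\cdot|$ and $\|\cdot\|_*$, the scalar product of $H$ is $(\cdot,\cdot)$, and the duality is $\la\cdot,\cdot\ra$. We also write $|\cdot|$ for Euclidean norms and $\|\cdot\|_r$ for the norm of $L^r=L^r(0,T;\R^m)$. Fix $1<p<\infty$ and put $q=p/(p-1)$, $\bar p=\max\{p,2\}$ and
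\[
E=L^p(0,T;V)\cap C([0,T];H),\qquad W=\{y\in L^p(0,T;V):\dot y\in L^q(0,T;V')\},
\]
each with the sum norm. We use the following facts \cite[Proposition 23.23]{Zei}.

\begin{teo}\label{W}
The space $W$ embeds continuously in $E$, and polynomials in $t$ with coefficients in $V$ are dense in $W$. For $y\in W$ one has $|y(t)|^2-|y(0)|^2=2\int_0^t\la\dot y,y\ra$.
\end{teo}

Let $F:V\to V'$ be bounded on bounded sets, and consider sequences $v_j\weak v$ in $V$ with $\limsup\la Fv_j,v_j-v\ra\le0$. The map $F$ is \emph{pseudomonotone} if for all such sequences $\la Fv_j,v_j-v\ra\to0$ and $Fv_j\weak Fv$. It is of \emph{class $(S)_+$} if all such sequences converge strongly. Monotone hemicontinuous maps are pseudomonotone.

Throughout the paper the operators $A(t):V\to V'$ satisfy the following assumptions.
\begin{itemize}
\item[(A1)] $\la A(t)v,w\ra$ is measurable in $t$ and continuous in $v$.
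\item[(A2)] For some $\alpha,c_1>0$ and some nonnegative $c_0\in L^1(0,T)$,
\[
\|A(t)v\|_*^q\le c_1\|v\|^p+c_0(t),\qquad
\la A(t)v,v\ra\ge\alpha\|v\|^p-c_1|v|^{\bar p}-c_0(t).
\]
\item[(A3)] Either (w) every $A(t)$ is weakly sequentially continuous, or (m) there is $\lambda\ge0$ such that every $A(t)+\lambda I$ is pseudomonotone.
\end{itemize}
Some statements need one of two stronger assumptions.
\begin{itemize}
\item[(A4)] Every $A(t)$ is continuous, and there is $\lambda\ge0$ such that every $A(t)+\lambda I$ is of class $(S)_+$.
\item[(A5)] $p=2$, $A(t)$ is Lipschitz uniformly in $t$, and for some $\alpha>0$, $\lambda\ge0$,
\[
\la A(t)v-A(t)w,v-w\ra\ge\alpha\|v-w\|^2-\lambda|v-w|^2.
\]
\end{itemize}
Note that (A5) implies (A4), which implies (A3m).

The input operator is $B\xi=\sum_{i=1}^m\xi_ib_i$ with $b_i\in V'$. Since $V$ is dense in $V'$, for each $\e>0$ there is a linear $B_\e:\R^m\to H$ with
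\begin{equation}\label{ehr}
|B^*v|\le\e\|v\|+|B_\e^*v|\le\e\|v\|+C_\e|v|,\qquad v\in V.
\end{equation}
A \emph{motion} with control $u\in L^q$ is a function $y\in W$ such that
\begin{equation}\label{eq}
\dot y+A(t)y=Bu\quad\mbox{for a.e. }t.
\end{equation}

\begin{ex}\label{ex2}
In Example \ref{ex1} take $V=H^1(\Omega)$, $H=L^2(\Omega)$, $p=2$, $Bu=ub$ and
\[
\la A(t)v,w\ra=\int_\Omega\big(a(t,x,\nabla v)\cdot\nabla w-f(t,x,v)w\big)dx,\qquad
\la b,w\ra=\int_\Gamma gw\,d\Gamma.
\]
Then (A1)--(A5) hold.
\end{ex}

\section{Main results}\label{sec3}

Let $V_k$ be subspaces of $V$ with ${\rm dist}_V(v,V_k)\to0$ for every $v\in V$. Each $V_k$ is either finite-dimensional or equal to $V$. The second choice covers the real motions of (\ref{eq}) itself. Let $H_k$ be the closure of $V_k$ in $H$, and let $P_k$ be the orthogonal projection of $H$ onto $H_k$. We call the projections \emph{stable} if they are uniformly bounded on $V$. This is assumed only where stated.

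Elements of $V'$ act on $V_k$ by restriction, and $\|\cdot\|_{*,k}$ is the norm of $V_k'$. Let $W_k$ be the space $W$ built on the triple $V_k\subset H_k\subset V_k'$. A \emph{$V_k$-motion} with control $u\in L^q$ is a function $y\in W_k$ satisfying (\ref{eq}) in $V_k'$. Constants $c,C>0$ never depend on $k$, and $X\asymp Y$ means $cY\le X\le CY$.

We measure a control $\rho\in L^q$ by the seminorm
\begin{equation}\label{defN}
\N_k(\rho)=\inf_{\psi\in W_k}\Big\{\|\psi\|_E+\|B\rho-\dot\psi\|_{L^q(0,T;V_k')}\Big\}.
\end{equation}
It does not depend on $A$, and $\N_k(\rho)\le\|B\|\,\|\rho\|_q$. To evaluate it, define for $\phi\in V_k'$
\begin{equation}\label{defK}
K_k(\delta,R;\phi)=\inf_{v\in V_k}\big\{\delta\|v\|+R\|\phi-v\|_{*,k}\big\},\qquad
\kappa_k(\delta,R)=\max_iK_k(\delta,R;b_i).
\end{equation}
Both functions are nondecreasing in $\delta$ and $R$, and homogeneous of degree one in $(\delta,R)$.

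\begin{prop}\label{norm}
\begin{itemize}
\item[(i)] If $\dot z\in L^q$, then $\N_k(\dot z)\le C\kappa_k(\|z\|_\infty,\|\dot z\|_q)$. Moreover $\kappa_k(\delta_k,R)\to0$ if $\delta_k\to0$ and $R$ is fixed.
\item[(ii)] Let $\omega=R/\delta\ge3\pi/T$, let $i$ attain the maximum in (\ref{defK}), and let $z(t)=\delta\sin(\omega t)e_i$. Then for all $\psi\in W_k$
\begin{equation}\label{L1}
\kappa_k(\delta,R)\le\frac4T\int_0^T\big(\|\psi\|+\|B\dot z-\dot\psi\|_{*,k}\big)dt.
\end{equation}
In particular $\N_k(\dot z)\asymp\kappa_k(\delta,R)$.
\item[(iii)] Let $p=2$ and let $V$ be a Hilbert space. Put $\hat\rho_t(\omega)=\int_0^te^{-{\rm i}\omega\tau}\rho(\tau)d\tau$. Then, with $K_k$ computed in the complexified spaces,
\[
\N_k(\rho)^2\asymp\sup_{t\le T}\int_\R K_k\big(|\omega|^{-1},1;B\hat\rho_t(\omega)\big)^2d\omega.
\]
\end{itemize}
\end{prop}

\begin{proof}
(i) Take $\psi=\sum_iz_i(t)v_i$ in (\ref{defN}) and minimise over $v_i\in V_k$. For the second claim, approximate $b_i$ in $V'$ by an element of $V$, and approximate that element in $V$ by elements of $V_k$.

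(ii) There is an interval $I\subset[0,T]$ with $|I|\ge T/2$ whose endpoints are zeros of $\cos\omega t$. Put $r=B\dot z-\dot\psi$. Multiplying by $\cos\omega t$ and integrating by parts gives, in $V_k'$,
\[
\frac{R|I|}2\,b_i=\omega\int_I\psi\sin\omega t\,dt+\int_Ir\cos\omega t\,dt.
\]
The choice $v=\frac2{\delta|I|}\int_I\psi\sin\omega t\,dt$ in (\ref{defK}) yields (\ref{L1}). H\"older's inequality and (i) give the last claim.

(iii) Let $J:V_k\to V_k'$ be the Riesz isometry, and let $\chi\in W_k$ solve $\dot\chi+J\chi=B\rho$, $\chi(0)=0$. The choice $\psi=\chi$ gives $\N_k(\rho)\le2\|\chi\|_E$. For any $\psi\in W_k$, the difference $e=\chi-\psi$ solves
\[
\dot e+Je=(B\rho-\dot\psi)-J\psi,\qquad e(0)=-\psi(0).
\]
Testing with $e$ and minimising over $\psi$ gives $\|\chi\|_E\le C\N_k(\rho)$.

Let $\chi_t$ be the solution on $\R$ with input $\rho1_{(0,t)}$ which vanishes for negative times. It decays exponentially in $H$ after time $t$, so the energy identity gives
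\[
\int_\R\|\chi_t\|^2=\int_0^t\|\chi\|^2+\tfrac12|\chi(t)|^2.
\]
Hence $\N_k(\rho)^2\asymp\sup_t\int_\R\|\chi_t\|^2$. The Fourier transform of $\chi_t$ is $G_\omega B\hat\rho_t(\omega)$, where $G_\omega=({\rm i}\omega+J)^{-1}:V_k'\to V_k$ has norm at most one. By Plancherel's theorem it remains to prove
\[
\tfrac12\|G_\omega\phi\|\le K_k(|\omega|^{-1},1;\phi)\le2\|G_\omega\phi\|.
\]
For the right inequality take $v={\rm i}\omega G_\omega\phi$, so that $\phi-v=JG_\omega\phi$. The left one follows from the identity $G_\omega\phi=G_\omega(\phi-v)+({\rm i}\omega)^{-1}(v-G_\omega Jv)$.
\end{proof}

In the next estimate the constant $M$ need not be small.

\begin{lem}\label{apriori}
Let $y$ be a $V_k$-motion with control $v+\rho$, where
\begin{equation}\label{Vgrow}
\int_0^t|v|^q\le M\int_0^t\|y\|^p+N,\qquad t\le T.
\end{equation}
Put $\Lambda=1+N+|y(0)|^2+\N_k(\rho)^p+\N_k(\rho)^q$. If $p\le2$, then
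\begin{equation}\label{en}
\sup_{t\le T}|y(t)|^2+\int_0^T\|y\|^p\le C\Lambda,
\end{equation}
where $C$ depends only on $M$ and on the data of Section \ref{sec2}. If $p>2$, then (\ref{en}) holds with $\Lambda+\int_0^T|y|^p$ in place of $\Lambda$. It also holds as written on an interval $[0,T_0]$, where $T_0>0$ depends only on the data, on $M$ and on an upper bound for $\Lambda$.
\end{lem}

\begin{proof}
Choose $\psi$ for which the expression in (\ref{defN}) is at most $\N_k(\rho)+1$. Put $r=B\rho-\dot\psi$ and $w=y-\psi$. Then $\dot w+Ay=Bv+r$ in $V_k'$, so
\[
\tfrac12|w(t)|^2+\int_0^t\la Ay,y\ra=\tfrac12|w(0)|^2+\int_0^t\big(\la Ay,\psi\ra+\la r,w\ra+v\cdot B^*w\big).
\]
By (A2) and Young's inequality,
\[
\la Ay,\psi\ra+\la r,w\ra\le\tfrac\alpha4\|y\|^p+C\big(c_0+\|\psi\|^p+\|r\|_{*,k}^q\big).
\]
Fix $\eta>0$ with $\eta M\le\alpha/8$. Young's inequality, followed by (\ref{ehr}) with $\e$ small in terms of $\eta$, gives
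\[
v\cdot B^*w\le\eta|v|^q+C_\eta|B^*w|^p\le\eta|v|^q+\tfrac\alpha8\|y\|^p+C\big(\|\psi\|^p+|w|^p\big).
\]
We now use coercivity, (\ref{Vgrow}), and the fact that $2$ lies between $p$ and $q$. The result is
\[
|w(t)|^2+\alpha\int_0^t\|y\|^p\le C\Lambda+C\int_0^t|w|^{\bar p}.
\]
For $p\le2$ apply Gronwall's lemma. For $p>2$ the first claim is immediate, and the second follows by comparison with $\dot x=Cx^{p/2}$, $x(0)=C\Lambda$.
\end{proof}

We can now state the convergence theorem.

\begin{teo}\label{main}
Let $y_k$ be $V_k$-motions with controls $u_k$, and let $y_k(0)\to y_0$ in $H$. If $p>2$, assume that $\{y_k\}$ is bounded in $L^p(0,T;H)$. Consider the condition
\begin{equation}\tag{G}
u_k=v_k+\rho_k,\qquad\int_0^t|v_k|^q\le M\int_0^t\|y_k\|^p+N\quad(t\le T),\qquad\N_k(\rho_k)\to0,
\end{equation}
where $M$ and $N$ are arbitrary constants.
\begin{itemize}
\item[(i)] If (G) holds, there is a motion $y$ with $y(0)=y_0$ and control $u$ such that, along a subsequence,
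\[
v_k\weak u\mbox{ in }L^q,\qquad y_k\weak y\mbox{ in }L^p(0,T;V),\qquad y_k\overset{*}{\weak}y\mbox{ in }L^\infty(0,T;H),
\]
and $y_k(t)\weak y(t)$ in $H$ for every $t$.
\item[(ii)] Under (A3m) the subsequence can be chosen to converge in $C([0,T];H)$. Under (A4) it can be chosen to converge in $E$.
\item[(iii)] Conversely, assume (A4). If $y_k$ converges in $E$ to a motion with control $u$, then $\N_k(u_k-u)\to0$. Hence (G) holds with $v_k=u$.
\end{itemize}
\end{teo}

\begin{proof}
\emph{Step 1: weak limits.} Assume (G). By Lemma \ref{apriori}, $y_k$, $Ay_k$ and $v_k$ are bounded in $E$, $L^q(0,T;V')$ and $L^q$ respectively. Pass to a subsequence with $y_k\weak y$ in $L^p(0,T;V)$ and weakly* in $L^\infty(0,T;H)$, $Ay_k\weak\eta$ and $v_k\weak u$. Choose $\psi_k\in W_k$ such that $\|\psi_k\|_E\to0$ and the $L^q(0,T;V_k')$ norm of $r_k=B\rho_k-\dot\psi_k$ tends to zero. Then $w_k=y_k-\psi_k$ solves
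\begin{equation}\label{wk}
\dot w_k+Ay_k=Bv_k+r_k\quad\mbox{in }V_k'.
\end{equation}
Let $\varphi\in V$, let $\varphi_k\in V_k$ converge to $\varphi$ in $V$, and let $t_k\to t$. Testing (\ref{wk}) with $\varphi_k$ and integrating over $(0,t_k)$ gives
\[
(y_k(t_k),\varphi)\to(y_0,\varphi)+\int_0^t\la Bu-\eta,\varphi\ra.
\]
Taking $t_k=t$ and using dominated convergence, we find $y(t)=y_0+\int_0^t(Bu-\eta)$. Thus $y\in W$, $y(0)=y_0$ and $\dot y+\eta=Bu$. Since $y_k(t_k)$ is bounded in $H$,
\begin{equation}\label{pw}
y_k(t_k)\weak y(t)\mbox{ in }H\quad\mbox{whenever }t_k\to t.
\end{equation}
In particular, every subsequence of $\{y_k(t)\}$ which is bounded in $V$ converges weakly in $V$ to $y(t)$. We must show that $\eta=Ay$.

\emph{Step 2: case (A3w).} Fix $\varphi\in V$ and $\ell>0$. By the last observation,
\[
1_{\{\|y_k\|\le\ell\}}\la Ay_k-Ay,\varphi\ra\to0\quad\mbox{a.e.}
\]
The set $\{\|y_k\|>\ell\}$ has measure at most $C\ell^{-p}$. So $\la Ay_k-Ay,\varphi\ra$ tends to zero in measure. As it is bounded in $L^q(0,T)$, it also tends to zero weakly. Hence $\eta=Ay$.

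\emph{Step 3: case (A3m).} By (\ref{pw}), $B_\e^*(y_k-y)\to0$ pointwise and boundedly for each $\e$. Thus (\ref{ehr}) shows that $B^*w_k\to B^*y$ strongly in $L^p$. Put $\mu(t)=e^{-2\lambda t}$, test (\ref{wk}) with $\mu w_k$, and let $t_k\to t$. The terms containing $\psi_k$ or $r_k$ vanish in the limit, so
\begin{align*}
\tfrac12\mu(t_k)|y_k(t_k)|^2+\int_0^{t_k}\mu\la Ay_k+\lambda y_k,y_k\ra
&\to\tfrac12|y_0|^2+\int_0^t\mu\,u\cdot B^*y\\
&=\tfrac12\mu(t)|y(t)|^2+\int_0^t\mu\la\eta+\lambda y,y\ra.
\end{align*}
With $d_k=\la Ay_k+\lambda y_k,y_k-y\ra$, this becomes
\begin{equation}\label{defect}
\tfrac12\mu(t)\big(|y_k(t_k)|^2-|y(t)|^2\big)+\int_0^{t_k}\mu\,d_k\to0.
\end{equation}
For $t_k=T$, weak lower semicontinuity of the norm gives $\limsup\int_0^T\mu d_k\le0$. By (A2) and Young's inequality there is a nonnegative $\Phi\in L^1(0,T)$, independent of $k$, with
\begin{equation}\label{dk}
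d_k\ge\tfrac\alpha2\|y_k\|^p-\Phi.
\end{equation}
For a.e. $t$, along any subsequence on which $d_k(t)$ is bounded above, we therefore have $y_k(t)\weak y(t)$ in $V$. Pseudomonotonicity gives $\liminf d_k(t)\ge0$. By dominated convergence the negative part of $d_k$ tends to zero in $L^1(0,T)$, and hence so does $d_k$.

Pass to a subsequence with $d_k\to0$ a.e. Pseudomonotonicity now gives $A(t)y_k(t)\weak A(t)y(t)$ a.e., so $\eta=Ay$. This completes the proof of (i).

Next, (\ref{defect}) gives $|y_k(t_k)|\to|y(t)|$. Together with (\ref{pw}), this shows that $y_k(t_k)\to y(t)$ in $H$ whenever $t_k\to t$. So $y_k\to y$ in $C([0,T];H)$. Under (A4) we also have $y_k(t)\to y(t)$ in $V$ a.e. By (\ref{dk}) the functions $\|y_k\|^p$ are uniformly integrable, and Vitali's theorem proves (ii).

\emph{Step 4: necessity.} Let $y_k\to y$ in $E$, where $y$ is a motion with control $u$. By Theorem \ref{W} there are polynomials $\pi_k$ with coefficients in $V_k$ such that $\pi_k\to y$ in $W$. Then $\psi_k=y_k-\pi_k$ tends to zero in $E$, and
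\[
B(u_k-u)-\dot\psi_k=(Ay_k-Ay)+(\dot\pi_k-\dot y)\quad\mbox{in }V_k'.
\]
By (A2) and the continuity of $A(t)$, the right-hand side tends to zero in $L^q(0,T;V')$. This proves (iii).
\end{proof}

\begin{rem}
For $p=2$, condition (\ref{old}) implies (G) with $\rho_k=0$. If $\rho_k=0$ and the projections are stable, then $\dot y_k=P_k^*(Bu_k-Ay_k)$ is bounded in $L^q(0,T;V')$. In that case $y_k\weak y$ in $W$, and the weak continuity of $A$ on $W$ assumed in \cite{Lev05} can replace (A3) in part (i). The input term in \cite{Lev05} may also depend on time. The proof of Theorem \ref{main} applies unchanged to a measurable $B(t)$ with relatively compact range, since (\ref{ehr}) then holds uniformly in $t$. In what follows $B$ is constant.
\end{rem}

We now introduce the sliding surface $S=\{x\in H:s(x)=0\}$, where $s:H\to\R^m$. An \emph{ideal sliding motion} is a motion with $y(t)\in S$ for all $t$. The $k$-th system uses a switching function $s_k\in C^1(V_k';\R^m)$. For the rest of this section we assume transversality and consistency in the following form.
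\begin{itemize}
\item[(T)] The matrices $Ds_k(x)B$ are invertible, and the norms of $Ds_k(x)$ and $(Ds_k(x)B)^{-1}$ are at most a constant $L$, for all $k$ and $x$. If $k_j\to\infty$, $x_j\in H_{k_j}$ and $x_j\weak x$ in $H$, then $s_{k_j}(x_j)\to s(x)$.
\end{itemize}

\begin{ex}\label{exT}
After discarding finitely many $k$, (T) holds in the following cases.

(a) \emph{Affine surfaces.} Let $s(x)=((x,\gamma_i)-\beta_i)_{i\le m}$, where $\gamma_i\in V$ and the matrix $(\la b_j,\gamma_i\ra)$ is invertible. Define $s_k$ in the same way with any $\gamma_{i,k}\in V_k$ converging to $\gamma_i$ in $V$. If the projections are stable we may take $\gamma_{i,k}=P_k\gamma_i$, and then $s_k=s$ on $H_k$.

(b) \emph{Nonlinear surfaces.} Let $V\subset H$ be compact and the projections stable. Let $s\in C^1(V';\R^m)$, with $Ds$ and $(Ds\,B)^{-1}$ bounded. Take $s_k=s\circ P_k^*$, which equals $s$ on $H_k$. Then (T) holds because the maps $P_k^*:V_k'\to V'$ are uniformly bounded, $P_k^*b_i\to b_i$ in $V'$, and $H\subset V'$ is compact.
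\end{ex}

It is convenient to normalise $s_k$. By Hadamard's theorem, a $C^1$ map of $\R^m$ into itself whose Jacobian has an inverse bounded by $L$ is a diffeomorphism with $L$-Lipschitz inverse. So the equation $s_k(x-B\xi)=0$ has exactly one solution $\xi=\sigma_k(x)$. By the implicit function theorem $\sigma_k$ is $C^1$, and $D\sigma_k(x)=(Ds_k(\bar x)B)^{-1}Ds_k(\bar x)$ with $\bar x=x-B\sigma_k(x)$. Thus
\begin{equation}\label{sig}
D\sigma_kB=I,\qquad\|D\sigma_k\|\le L^2,\qquad L^{-1}|\sigma_k|\le|s_k|\le L\|B\|\,|\sigma_k|.
\end{equation}
In the affine case $\sigma_k=(Ds_kB)^{-1}s_k$.

The \emph{sliding variable} of a $V_k$-motion $y$ is $z=\sigma_k(y)$. By the chain rule, the control of $y$ satisfies
\begin{equation}\label{split}
u=\ueq_k(y)+\dot z,\qquad\ueq_k(y):=D\sigma_k(y)A(t)y,\qquad|\ueq_k(y)|^q\le C(\|y\|^p+c_0).
\end{equation}
So the equivalent control $\ueq_k(y)$ always satisfies (\ref{Vgrow}), and only $\dot z$ has to be examined.

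\begin{teo}\label{slide}
Assume (T). Let $y_k$ be $V_k$-motions with arbitrary controls and with sliding variables $z_k$. Suppose that $y_k(0)\to y_0$ in $H$ and that $s_k(y_k(t))\to0$ uniformly in $t$. If $p>2$, assume that $\{y_k\}$ is bounded in $L^p(0,T;H)$.
\begin{itemize}
\item[(i)] $\{y_k\}$ is bounded in $E$ if and only if $\N_k(\dot z_k)$ is bounded.
\item[(ii)] If $\N_k(\dot z_k)\to0$, then every subsequence has a further subsequence which converges, as in Theorem \ref{main}(i) and (ii), to an ideal sliding motion starting at $y_0$.
\item[(iii)] Under (A4), $\{y_k\}$ is relatively compact in $E$ if and only if $\N_k(\dot z_k)\to0$.
\end{itemize}
\end{teo}

\begin{proof}
(i) Sufficiency follows from (\ref{split}) and Lemma \ref{apriori}. For necessity take $\psi=y_k$ in (\ref{defN}) and use
\begin{equation}\label{psiy}
B\dot z_k-\dot y_k=Ay_k-B\ueq_k(y_k).
\end{equation}

(ii) By (\ref{split}), condition (G) holds. The limit given by Theorem \ref{main} lies on $S$ by (T).

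(iii) Sufficiency follows from (ii). For necessity, it is enough to show that any subsequence converging in $E$, say to $y$, has a further subsequence with $\N_k(\dot z_k)\to0$. We may assume that $\ueq_k(y_k)\weak u$ in $L^q$. Test (\ref{psiy}) with $\varphi_k$ and integrate, as in Step 1 above. Since $z_k\to0$ uniformly and $Ay_k\to Ay$, the limit $y$ is a motion with control $u$. Theorem \ref{main}(iii) gives $\N_k(u_k-u)\to0$.

The functions $\ueq_k(y_k)-u$ tend to zero weakly in $L^q$, so their primitives tend to zero uniformly. Proposition \ref{norm}(i) gives $\N_k(\ueq_k(y_k)-u)\to0$. By (\ref{split}), $\N_k(\dot z_k)\to0$.
\end{proof}

The next lemma shows that the sliding variable can be prescribed.

\begin{lem}\label{presc}
Let $p\le2$, and let $V_k$ be finite-dimensional or $s_k$ affine. For all $x\in H_k$ and $\rho\in L^q$ there is a $V_k$-motion with $y(0)=x$ and $\dot z=\rho$.
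\end{lem}

\begin{proof}
If $\dim V_k<\infty$, solve the Carath\'eodory equation $\dot y+Ay=B(\ueq_k(y)+\rho)$. The whole control satisfies (\ref{Vgrow}), so by Lemma \ref{apriori} the solution extends to $[0,T]$. By (\ref{split}), $\dot z=\rho$.

Now let $V_k=V$ and let $s_k$ be affine. Apply the first case to a sequence of finite-dimensional spaces, with switching functions $\tilde s_j$ approximating $s_k$ as in Example \ref{exT}(a) and initial states tending to $x$. The resulting motions satisfy (G) and
\[
\tilde s_j(y_j(t))=\tilde s_j(y_j(0))+D\tilde s_jB\int_0^t\rho.
\]
Theorem \ref{main}(i) lets us pass to the limit.
\end{proof}

\begin{cor}\label{exist}
Suppose (T) holds for a sequence of finite-dimensional spaces; for the surfaces of Example \ref{exT}(a) this is always so. Then an ideal sliding motion starts from every $y_0\in S$. It is defined on $[0,T]$ if $p\le2$, and on some $[0,T_0]$ if $p>2$.
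\end{cor}

\begin{proof}
Use the feedback $u=\ueq_k(y)$ and the initial state $P_ky_0$. By Lemma \ref{apriori}, the solutions exist and are bounded on a common interval, which is $[0,T]$ if $p\le2$. Their sliding variables are constant in time, and tend to zero by (T) and (\ref{sig}). Apply Theorem \ref{slide}(ii).
\end{proof}

We can now say exactly how large the controls may be. Fix initial states $y_{0,k}\in H_k$ with $s_k(y_{0,k})=0$ and $y_{0,k}\to y_0$ in $H$. Let $\M_k(\delta,R)$ be the set of $V_k$-motions starting at $y_{0,k}$ with
\[
\sup_{t\le T}|s_k(y(t))|\le\delta,\qquad\|u\|_q\le R.
\]

\begin{cor}\label{growth}
Assume $p\le2$, (A4) and (T), and for each $k$ let $V_k$ be finite-dimensional or $s_k$ affine. There is $R_0\ge1$ such that, for all positive $\delta_k\to0$ and all $R_k\ge R_0$, the following are equivalent:
\begin{itemize}
\item[(a)] $\kappa_k(\delta_k,R_k)\to0$;
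\item[(b)] every sequence $y_k\in\M_k(\delta_k,R_k)$ is relatively compact in $E$.
\end{itemize}
When they hold, all cluster points are ideal sliding motions.
\end{cor}

\begin{proof}
Let $y\in\M_k(\delta,R)$ with $R\ge1$. Lemma \ref{apriori}, with $v=u$, $M=0$ and $N=R^q$, gives $\int_0^T\|y\|^p\le CR^q$. By (\ref{split}), $\|\dot z\|_q\le CR$. By (\ref{sig}), $\|z\|_\infty\le L\delta$. Hence
\begin{equation}\label{up}
\N_k(\dot z)\le C\kappa_k(\delta,R).
\end{equation}
By Theorem \ref{slide}, (a) implies (b) and the last assertion.

Conversely, write $\kappa_k=\kappa_k(\delta_k,R_k)$. Fix $\theta\in(0,1]$ with $\theta L\|B\|\le1$ and $\theta T^{1/q}\le1/2$. With $i_k$ as in Proposition \ref{norm}(ii), Lemma \ref{presc} gives motions $y_k$ starting at $y_{0,k}$ with
\begin{equation}\label{osc}
z_k(t)=\frac{\theta\,\delta_k}{1+\kappa_k}\sin\Big(\frac{R_kt}{\delta_k}\Big)e_{i_k}.
\end{equation}
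By Proposition \ref{norm}(i), $\N_k(\dot z_k)\le C$, with $C$ independent of $\delta_k$ and $R_k$. Lemma \ref{apriori} then gives $\|\ueq_k(y_k)\|_q\le R_0/2$ for a constant $R_0\ge1$ which is also independent of them. Since $\|\dot z_k\|_q\le R_k/2$, we have $y_k\in\M_k(\delta_k,R_k)$. For large $k$, Proposition \ref{norm}(ii) gives $\N_k(\dot z_k)\ge c\kappa_k/(1+\kappa_k)$. So (b) and Theorem \ref{slide}(iii) imply (a).
\end{proof}

Under (A5) and for affine surfaces, the criterion becomes a two-sided estimate for each single motion.

\begin{teo}\label{two}
Assume (A5), and let $s$ and $s_k$ be as in Example \ref{exT}(a).
\begin{itemize}
\item[(i)] Any two $V_k$-motions $y,\bar y$ with the same initial state, and with sliding variables $z,\bar z$, satisfy
\[
\|y-\bar y\|_E\asymp\N_k(\dot z-\dot{\bar z}).
\]
The constants do not depend on $k$, on the initial state or on the controls.
\item[(ii)] Exactly one ideal sliding motion $y^*$ starts at $y_0$, and exactly one $V_k$-motion $y_k^*$ with $s_k(y_k^*)\equiv0$ starts at $y_{0,k}$. Moreover $y_k^*\to y^*$ in $E$. Arbitrary $V_k$-motions starting at $y_{0,k}$ converge to $y^*$ in $E$ if and only if $\N_k(\dot z_k)\to0$.
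\item[(iii)] There is $R_1\ge1$ such that, uniformly in $k$, $0<\delta\le1$ and $R\ge R_1$,
\[
\sup_{y\in\M_k(\delta,R)}\|y-y_k^*\|_E\asymp\kappa_k(\delta,R).
\]
\end{itemize}
\end{teo}

\begin{proof}
(i) Here $D\sigma_k$ is constant. Put $\tilde A=(I-B\,D\sigma_k)A:V_k\to V_k'$. By (\ref{split}), the difference $e=y-\bar y$ solves
\[
\dot e+\tilde Ay-\tilde A\bar y=B(\dot z-\dot{\bar z}).
\]
The operator $\tilde A$ is Lipschitz uniformly in $k$ and $t$. So the choice $\psi=e$ in (\ref{defN}) gives $\N_k(\dot z-\dot{\bar z})\le C\|e\|_E$.

For the opposite inequality, (A5) and (\ref{ehr}) give
\[
\la\tilde Ay-\tilde A\bar y,e\ra\ge\alpha\|e\|^2-\lambda|e|^2-C\|e\|\,|B^*e|\ge\tfrac\alpha2\|e\|^2-C|e|^2.
\]
Given $\psi\in W_k$, put $r=B(\dot z-\dot{\bar z})-\dot\psi$ and $w=e-\psi$. Testing $\dot w+\tilde Ay-\tilde A\bar y=r$ with $w$, we obtain
\[
|w(t)|^2+\tfrac\alpha2\int_0^t\|e\|^2\le C\|\psi\|_E^2+C\int_0^T\|r\|_{*,k}^2+C\int_0^t|w|^2.
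\]
Apply Gronwall's lemma and minimise over $\psi$.

(ii) Existence follows from Corollary \ref{exist} and Lemma \ref{presc}. Uniqueness follows from (i), which also applies with $V_k=V$ and $s_k=s$. Theorem \ref{slide} then gives $y_k^*\to y^*$, and (i) gives the last claim.

(iii) The upper bound follows from (i) and (\ref{up}). For the lower bound take the motion from $y_{0,k}$ with $z=\theta\delta\sin(Rt/\delta)e_i$, where $i$ is as in Proposition \ref{norm}(ii). Since $\N_k(\dot z)\le C\theta R$, Lemma \ref{apriori} and (\ref{split}) give $\|u\|_2\le C_1(1+\theta R)$. Fix $\theta>0$ with $2C_1\theta\le1$ and $\theta L\|B\|\le1$, and put $R_1=\max\{1,2C_1,3\pi/T\}$. The motion then belongs to $\M_k(\delta,R)$, and (i) together with Proposition \ref{norm}(ii) gives the bound.
\end{proof}

\begin{rem}
If condition (a) of Corollary \ref{growth} fails, even weak limits can be wrong. Let $V$ be a Hilbert space with Riesz map $J$, let $s$ and $s_k$ be linear as in Example \ref{exT}(a), and let $y_{0,k}=0$. Choose $\phi\in V'$ outside the range of $B$ with $\|\phi\|_*=1$. The operator $Av=Jv+\frac12\|v\|\phi$ satisfies (A5), and $y^*=0$.

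Take the motions defined by (\ref{osc}), along a subsequence with $\kappa_k\ge c$. They are bounded in $E$. By (\ref{L1}) and (\ref{psiy}), $\int_0^T\|y_k\|\ge c'>0$ for large $k$. Pass to weak limits $y_k\weak y$ and $\|y_k(\cdot)\|\weak\vartheta$, so that $\vartheta\ne0$ in $L^2(0,T)$. As in Step 1, $y(0)=0$, $y(t)\in S$ for all $t$, and
\[
\dot y+Jy+\tfrac12\vartheta\phi=Bu
\]
for some $u\in L^2$. If $y$ were a motion, then $y=y^*=0$ and $\frac12\vartheta\phi=Bu$, which is impossible. So $y$ lies on $S$ but does not solve (\ref{eq}) for any control.
\end{rem}

\begin{rem}
For $p>2$, Corollary \ref{exist} cannot be made global. Take $V=H=\R^2$, $Bu=(4u,u)$ and $s(y)=y_2$, and let $A$ be the gradient of the convex function $\frac1p(y_1^2+y_1y_2+y_2^2)^{p/2}$. Every ideal sliding motion satisfies $\dot y_1=|y_1|^{p-2}y_1$, so it blows up in finite time unless it is zero.
\end{rem}

\section{An application}\label{sec4}

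We return to Examples \ref{ex1} and \ref{ex2}. Assume that for some numbers $h_k\to0$
\begin{equation}\label{fe}
h_k\|v\|\le C|v|,\qquad\|P_kw\|\le C\|w\|,\qquad|w-P_kw|\le Ch_k\|w\|
\end{equation}
for all $v\in V_k$ and $w\in V$. These inequalities are standard for Lagrange finite elements on quasi-uniform meshes of size $h_k$ in a polyhedron. They also hold for the span of the Neumann eigenfunctions with eigenvalues at most $h_k^{-2}$, and for $V_k=V$ with $h_k=0$. In the last case negative powers of $h_k$ are read as $+\infty$.

We use the switching function $s_k(x)=(x,\gamma)$ on $H_k$. By (\ref{gam}) and Example \ref{exT}(a), condition (T) holds for large $k$.

\begin{lem}\label{Kneu}
For large $k$ and all $\omega>0$,
\[
K_k(1,\omega;b)\asymp\min\{\omega,\ \omega^{3/4},\ h_k^{-3/2}\}.
\]
\end{lem}

\begin{proof}
Write $h=h_k$, $K(\omega)=K_k(1,\omega;b)$ and $\ell=\omega^{-1/2}$. The multiplicative trace inequality on Lipschitz domains gives
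\begin{equation}\label{tr}
|\la b,v\ra|\le C|v|^{1/2}\|v\|^{1/2},\qquad v\in V.
\end{equation}

\emph{Upper bound.} The choice $v=0$ gives $K(\omega)\le C\omega$. Next let $v\in V_k$ solve $v+\ell^2Jv=b$ in $V_k'$. By (\ref{tr}), the number $X=|v|^2+\ell^2\|v\|^2$ satisfies $X\le C\ell^{-1/2}X^{1/2}$. So $\|v\|\le C\ell^{-3/2}$. As $\omega\|b-v\|_{*,k}=\|v\|$, we get $K(\omega)\le C\omega^{3/4}$. Finally, if $h>0$, let $v\in V_k$ equal $b$ in $V_k'$. Then $|v|^2\le Ch^{-1/2}|v|$ by (\ref{tr}) and (\ref{fe}), so $K(\omega)\le\|v\|\le Ch^{-3/2}$.

\emph{Lower bound.} Since $g\ne0$, there is a boundary chart in which $\Omega$ is given by $x_n>F(x')$, with $F$ Lipschitz, and on which $g$ is not a.e. zero. Choose a smooth $\varphi(x')$, compactly supported in the chart, such that the integral of $g\varphi$ over the graph of $F$ equals $2$. Choose a smooth $\Theta$ with $\Theta(0)=0$, $\Theta'(0)=1$ and $\Theta=0$ on $[1,\infty)$. For $\ell\le\ell_0$, with $\ell_0\le1$ small, set
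\[
w(x)=\varphi(x')\,\Theta'\Big(\frac{x_n-F(x')}\ell\Big)
=\ell\,\partial_n\Big[\varphi(x')\,\Theta\Big(\frac{x_n-F(x')}\ell\Big)\Big]
\]
in the chart, and $w=0$ elsewhere in $\Omega$. Its support has measure at most $C\ell$, and the function in square brackets vanishes on $\Gamma$. Integrating by parts for the last estimate, we get
\[
\la b,w\ra=2,\qquad\|w\|\le C\ell^{-1/2},\qquad|(v,w)|\le C\ell^{3/2}\|v\|\quad(v\in V).
\]
By (\ref{tr}) and (\ref{fe}), $|\la b,w-P_kw\ra|\le C(h/\ell)^{1/2}$. This is at most $1$ if $\ell\ge C_0h$, for a suitable constant $C_0$. For such $\ell$ and all $v\in V_k$,
\[
1\le\la b,P_kw\ra=(v,w)+\la b-v,P_kw\ra\le C\ell^{3/2}\big(\|v\|+\omega\|b-v\|_{*,k}\big).
\]
Thus $K(\omega)\ge c\omega^{3/4}$ for $\ell_0^{-2}\le\omega\le(C_0h)^{-2}$, and this range is nonempty for large $k$. The other values of $\omega$ are covered because $K(\omega)$ is nondecreasing and $K(\omega)/\omega$ is nonincreasing.
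\end{proof}

For $\zeta\in H^1(0,T)$ with $\zeta(0)=0$, let $\zeta^t$ be equal to $0$ on $(-\infty,0)$, to $\zeta$ on $[0,t]$, and to $\zeta(t)$ on $(t,\infty)$. Define
\[
[\zeta]_h^2=\sup_{t\le T}\int_0^1\!\!\int_\R\frac{|\zeta^t(\tau+r)-\zeta^t(\tau)|^2}{(r+h^2)^{5/2}}\,d\tau\,dr.
\]

\begin{teo}\label{app}
Consider (\ref{heat}) under the assumptions of Example \ref{ex1} and (\ref{fe}). Let $y_{0,k}\in H_k$ satisfy $(y_{0,k},\gamma)=0$ and $y_{0,k}\to y_0$ in $L^2(\Omega)$. Let $y^*$, $y_k^*$ and $R_1$ be as in Theorem \ref{two}, and let $k$ be large.
\begin{itemize}
\item[(i)] Every $V_k$-motion $y$ starting at $y_{0,k}$, with output $\zeta(t)=(y(t),\gamma)$, satisfies
\[
\|y-y_k^*\|_E\asymp[\zeta]_{h_k}.
\]
Every motion of (\ref{heat}) itself starting at $y_0$ satisfies $\|y-y^*\|_E\asymp\|\zeta\|_{H^{3/4}(0,T)}$.
\item[(ii)] For $0<\delta\le1$ and $R\ge R_1$,
\[
\sup_{y\in\M_k(\delta,R)}\|y-y_k^*\|_E\asymp\min\{\delta^{1/4}R^{3/4},\ \delta h_k^{-3/2}\}.
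\]
\end{itemize}
In particular, let $0<\delta_k\to0$ and $R_k\ge R_1$. Then all sequences $y_k\in\M_k(\delta_k,R_k)$ converge to $y^*$ in $E$ if and only if
\[
\delta_k\min\{R_k^3,\ h_k^{-3/2}\}\to0.
\]
\end{teo}

\begin{proof}
Since $\kappa_k(\delta,R)=\delta K_k(1,R/\delta;b)$, part (ii) and the last assertion follow from Theorem \ref{two} and Lemma \ref{Kneu}.

For (i), write $h=h_k\le1$ and $\rho=\dot\zeta$. We have $z=\zeta/\la b,P_k\gamma\ra$, and the denominator tends to $\la b,\gamma\ra\ne0$. Theorem \ref{two}(i), Proposition \ref{norm}(iii) and Lemma \ref{Kneu} give
\begin{equation}\label{four}
\|y-y_k^*\|_E^2\asymp\sup_{t\le T}\int_\R\min\{\omega^2,|\omega|^{3/2},h^{-3}\}\frac{|\hat\rho_t(\omega)|^2}{\omega^2}\,d\omega.
\end{equation}
The Fourier transform of $\zeta^t(\cdot+r)-\zeta^t$ is $(e^{{\rm i}\omega r}-1)\hat\rho_t(\omega)/({\rm i}\omega)$. So $2\pi[\zeta]_h^2$ equals the right-hand side of (\ref{four}) with the minimum replaced by
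\[
m_h(\omega)=\int_0^1\frac{4\sin^2(\omega r/2)}{(r+h^2)^{5/2}}\,dr.
\]
This function is comparable to the minimum. The three upper bounds follow from $\sin^2x\le x^2$, from rescaling $r$, and from $\sin^2x\le1$. For the lower bound, restrict the integral to $(1/2,1)$ if $|\omega|\le1$, to $(1/(2|\omega|),1/|\omega|)$ if $1\le|\omega|\le h^{-2}$, and to $(0,h^2)$ if $|\omega|\ge h^{-2}$.

For motions of (\ref{heat}) take $V_k=V$, $h=0$ and $y_{0,k}=y_0$. The right-hand side of (\ref{four}) is then comparable to $\sup_t\|1_{(0,t)}\dot\zeta\|^2_{H^{-1/4}(\R)}$. Two standard facts finish the proof (see \cite[Chapter 1]{LM}). First, multiplication by the indicator of an interval is bounded on $H^{-1/4}(\R)$, uniformly in the interval. Second, $d/dt$ is an isomorphism from $\{\zeta\in H^{3/4}(0,T):\zeta(0)=0\}$ onto $H^{-1/4}(0,T)$.
\end{proof}

The exponent $-1/4$ agrees with the known time regularity of Neumann data for finite energy solutions of the linear heat equation \cite{Cos}. Theorem \ref{app} shows that controls with $\|u_k\|_2=o(\delta_k^{-1/3})$ are always admissible, and that no bound on the controls is needed if $\delta_k=o(h_k^{3/2})$. To verify (\ref{old}), it is required in \cite{Lev05} that $P_k\gamma$ be regular and have zero normal derivative. Here (\ref{gam}) is the only condition on $\gamma$.

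\begin{rem}
The feedback in \cite{Lev05} has a gain which depends on the state. A relay using only the output is enough. Let $\dim V_k<\infty$, and let $y_k$ be a Filippov solution from $y_{0,k}$ for $u_k=-U_k\,{\rm sign}\,z_k$, with any positive constants $U_k\to\infty$. Then $u_k\dot z_k=-U_k\frac d{dt}|z_k|$ a.e. Squaring $u_k-\dot z_k=\ueq_k(y_k)$ gives
\[
\int_0^t(u_k^2+\dot z_k^2)+2U_k|z_k(t)|=\int_0^t|\ueq_k(y_k)|^2.
\]
So $u_k$ satisfies (\ref{Vgrow}) uniformly in $k$. Lemma \ref{apriori} gives $\|u_k\|_2\le C$ and $\|z_k\|_\infty\le C/U_k$. By Theorem \ref{app}, $\|y_k-y_k^*\|_E\le CU_k^{-1/4}$ for large $k$, and $y_k\to y^*$ in $E$.
\end{rem}

\begin{rem}
Dirichlet control also fits Section \ref{sec2}. Let $\Gamma$ and $g$ be smooth, and consider $\partial_tQ=\Delta\beta(Q)$ with $\beta(Q)=ug$ on $\Gamma$. Assume that $\beta$ is continuous and nondecreasing, with $|\beta(r)|\le C(1+|r|)$ and $r\beta(r)\ge cr^2-C$. This includes the two-phase Stefan problem. Take $V=L^2(\Omega)$, $H=H^{-1}(\Omega)$, $\la Av,w\ra=\int_\Omega\beta(v)w$ and $\la b,w\ra=\int_\Omega\tilde gw$, where $\tilde g$ is the harmonic extension of $g$. Then (A1), (A2) and (A3m) hold with $p=2$.

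Let $\varphi\in H^2(\Omega)\cap H^1_0(\Omega)$ satisfy $\int_\Gamma g\,\partial_\nu\varphi\,d\Gamma\ne0$. The surface $\int_\Omega Q\varphi=0$ is of the type in Example \ref{exT}(a), with $\gamma=-\Delta\varphi$. Hence Corollary \ref{exist} and parts (i) and (ii) of Theorem \ref{slide} apply.
\end{rem}

\section{Conclusions and future work}

For transversal surfaces, under (A4) and with $p\le2$, real motions approach ideal sliding in the energy norm exactly when $\N_k(\dot z_k)\to0$. For affine surfaces and under (A5), this quantity is equivalent to the distance from the exact sliding motion of the $k$-th system. In the Neumann problem it is a fractional Sobolev norm of the measured output, truncated at the time scale $h^2$.

Three questions are left open. The first is to find the criterion for surfaces defined by boundary measurements, or by weights outside $V$, where (T) fails. The second is whether the ideal sliding motion is unique for degenerate monotone operators. The third concerns weak convergence. Our example of a wrong weak limit uses a nonlocal operator, and for local equations such as (\ref{heat}) convergence in weaker topologies may persist beyond the threshold of Theorem \ref{app}.

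\begin{thebibliography}{99}

\bibitem{BMP} I. Balogoun, S. Marx and F. Plestan. Sliding mode control for a class of linear infinite-dimensional systems. \emph{IEEE Trans. Automat. Control}, 2025. arXiv:2210.13465.

\bibitem{BCGMR} V. Barbu, P. Colli, G. Gilardi, G. Marinoschi and E. Rocca. Sliding mode control for a nonlinear phase-field system. \emph{SIAM J. Control Optim.} 55, 2017. arXiv:1506.01665.

\bibitem{BL} J. Bergh and J. L\"ofstr\"om. \emph{Interpolation Spaces}. Springer, 1976.

\bibitem{Cos} M. Costabel. Boundary integral operators for the heat equation. \emph{Integral Equations Operator Theory} 13, 1990.

\bibitem{DPP} J. Droniou, A. Porretta and A. Prignet. Parabolic capacity and soft measures for nonlinear equations. \emph{Potential Anal.} 19, 2003.

\bibitem{Hir} N. Hirano. Nonlinear evolution equations with nonmonotonic perturbations. \emph{Nonlinear Anal.} 13, 1989.

\bibitem{KR} A. Kaltenbach and M. R\r{u}\v{z}i\v{c}ka. Note on the existence theory for pseudo-monotone evolution problems. arXiv:1905.13591.

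\bibitem{LL} M. Labbadi and I. Lamrani. Sliding mode control for a parabolic--elliptic PDE system with boundary perturbation. arXiv:2512.20244.

\bibitem{Lev02} L. Levaggi. Sliding modes in Banach spaces. \emph{Differential Integral Equations} 15:167--189, 2002.

\bibitem{Lev05} L. Levaggi. Variable structure control for parabolic evolution equations. In \emph{Proc. 44th IEEE Conference on Decision and Control and European Control Conference}, Seville, 2005. arXiv:math/0506060.

\bibitem{Lev13} L. Levaggi. Existence of sliding motions for nonlinear evolution equations in Banach spaces. \emph{Discrete Contin. Dyn. Syst.}, Supplement, 2013.

\bibitem{LM} J.-L. Lions and E. Magenes. \emph{Non-Homogeneous Boundary Value Problems and Applications}, Vol. I. Springer, 1972.

\bibitem{Orl} Y. Orlov. Discontinuous unit feedback control of uncertain infinite-dimensional systems. \emph{IEEE Trans. Automat. Control} 45:834--843, 2000.

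\bibitem{Utk} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{Zei} E. Zeidler. \emph{Nonlinear Functional Analysis and its Applications}, Vol. II/A. Springer, 1990.

\bibitem{Zol89} T. Zolezzi. Variable structure control of semilinear evolution equations. In \emph{Partial Differential Equations and the Calculus of Variations}, Vol. II. Birkh\"auser, 1989.

\bibitem{Zol05} T. Zolezzi. Well-posedness and sliding mode control. \emph{ESAIM Control Optim. Calc. Var.} 11:219--228, 2005.

\end{thebibliography}

\end{document}
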